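# Every NCP-function has exponentially winding level sets for some P-matrix complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a good choice of NCP-function, or of scaling, can make descent on a merit function efficient for the linear complementarity problem (LCP). We construct an integer $P$-matrix of order $2n+2$ with the following property. For every merit function assembled from continuous NCP-functions, there are a vector $q$ and a starting point such that any polygonal path to the solution inside the initial level set has at least $2^{n-1}$ segments. The NCP-functions may vary from one coordinate to another and may depend on the matrix in any way, but not on $q$. The same matrix gives an exponential bound for feasible path-following methods under every fixed diagonal scaling. For the generalized Fischer-Burmeister function with $p\ge2$ and its penalized variants, we obtain the bound with a positive definite matrix, for all penalty parameters and all diagonal scalings chosen independently of $q$. The bounds hold for arbitrary search directions. They do not cover steps that pass outside the level set.

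**Key words.** NCP-function, complementarity, merit function, level sets, $P$-matrix, complexity lower bound.

## 1 Introduction

Given $M\in\mathbb R^{m\times m}$ and $q\in\mathbb R^m$, the linear complementarity problem LCP$(M,q)$ asks for $x\in\mathbb R^m$ with

$$x\ge0,\qquad y:=Mx+q\ge0,\qquad x^Ty=0. \tag{1}$$

It has exactly one solution for every $q$ if and only if $M$ is a $P$-matrix, that is, all principal minors of $M$ are positive [7]. No polynomial algorithm is known for this class [13].

A standard approach to (1) uses an *NCP-function*, a function $\phi:\mathbb R^2\to\mathbb R$ that vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. The solutions of (1) are then the zeros of the merit function

$$\Psi(x,y)=\frac12\sum_{i=1}^m\phi(x_i,y_i)^2,\qquad y=Mx+q, \tag{2}$$

and one looks for them by a descent method [10]. Many NCP-functions have been designed for this purpose [4, 14, 17, 19]. J.-S. Chen [5] studied the generalized Fischer-Burmeister function

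$$\phi_p(a,b)=\|(a,b)\|_p-(a+b) \tag{3}$$

together with penalized variants, among them

$$\phi_1=\phi_p-\alpha a_+b_+,\qquad \phi_3=\sqrt{\phi_p^2+\alpha(a_+b_+)^2},\qquad \phi_4=\sqrt{\phi_p^2+\alpha[(ab)_+]^2}, \tag{4}$$

where $\alpha>0$. (We omit the variant $\phi_p-\alpha(ab)_+$, which also vanishes at $a=b=-(2+2^{1/p})/\alpha$.) When $M$ is a $P$-matrix, the merit functions built from (4) have bounded level sets, and their only stationary point is the solution [5].

Such results say that descent succeeds. They do not say how long it takes. The aim behind the search for better NCP-functions is a landscape that can be descended quickly, and a poor landscape is usually blamed on the choice of $\phi$ or on the scaling of the data. In this paper we show that, in the worst case, no such choice is adequate.

We say that a method *descends on* $\Psi$ if the segments joining its successive iterates lie in the level set of $\Psi$ determined by the starting point. The directions are arbitrary, and the values of $\Psi$ need not decrease monotonically. Our results are as follows.

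- There is one $P$-matrix of order $2n+2$ on which every merit function of a broad class fails (Theorem 3.1). For some $q$ and some starting point, every method that descends on it needs $2^{n-1}$ iterations. The class contains all sums (2) with continuous NCP-functions, possibly different in each coordinate and chosen with full knowledge of $M$. No smoothness, growth condition or error bound is assumed. The vector $q$ and the starting point depend on the merit function.

- For the same matrix and any fixed diagonal scaling, there is a point on the central path from which every feasible polygonal path with a controlled gap has $2^{n-1}$ segments (Corollary 3.1).

- For the functions (3) and (4) with $p\ge2$, the bound already holds for one positive definite matrix of order $4n$ (Theorem 4.1). The exponents, penalty parameters and scalings may be chosen coordinate by coordinate, independently of $q$. The level may be raised by the factor $4^{n-2}$. Up to a common factor in $q$, all data have $O(n)$ bits.

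We now describe the closest earlier work. Upper bounds for methods based on NCP-functions, such as those of Burke and Xu [3] and of Ueda and Yamashita [21], involve condition numbers of the data. A polynomial bound for a path-following smoothing Newton method in symmetric cone programming appears in [8]. The negative results that we know for NCP-functions concern the function $\min(a,b)$ and particular Newton methods. The plain method can cycle on $P$-matrices [2], and the Harker-Pang line search can take a number of steps equal to the dimension [12].

Lower bounds that count the segments of a path in a winding region were proved for interior point methods in linear programming [1, 11]. Jarre [15] proved one for descent on a particular polynomial due to Nesterov. We use the same kind of count, and our building block is the triangular matrix with which Murty [18] showed that complementary pivoting is exponential. Triangular matrices are also the standard examples with exponential handicap [9], the parameter that governs interior point methods for $P$-matrices [16].

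A triangular example cannot prove Theorem 3.1. A triangular $P$-matrix becomes positive definite after a row scaling, and the gap function then has convex level sets. The new ingredient here is a coupling of two copies of Murty's matrix. It can amplify an error in either copy and feed it to the other, and it preserves the $P$-property. Whichever coordinate a merit function controls least, $q$ can be chosen so that this coordinate drives the opposite copy through exponentially many turns.

Section 2 introduces the class of merit functions and a criterion for long paths. Section 3 treats $P$-matrices, and Section 4 treats positive definite matrices. Section 5 discusses the scope of the results.

In what follows, $\|\cdot\|$ is the maximum norm, $e$ is the vector of ones, and $t_+=\max(t,0)$. Minima of vectors are taken componentwise. When $M$ and $q$ are given, $y$ stands for $Mx+q$, and $r(x)=\min(x,y)$ is the natural residual. Paths are continuous.

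## 2 Preliminaries

A pair $(a,b)$ is called *complementary* if $\min(a,b)=0$. We often use the identity

$$a=(a-b)_++\min(a,b). \tag{5}$$

**Definition 2.1** A lower semicontinuous function $\Psi:\mathbb R^m\times\mathbb R^m\to[0,\infty]$ is an *admissible merit function* if the following hold.

(a) $\Psi(x,y)=0$ if and only if $\min(x,y)=0$.

(b) Replacing one pair $(x_i,y_i)$ by any complementary pair never increases $\Psi$.

(c) For each $\gamma>0$ there is a point with $\|(x,y)\|\le1$ and $0<\Psi(x,y)\le\gamma$.

Condition (c) follows from (a) when $\Psi$ is finite and continuous. Hence $\frac12\sum_i\chi_i(x_i,y_i)^2$ is admissible for any continuous NCP-functions $\chi_1,\dots,\chi_m$. So is any monotone norm of the vector $(\chi_i(x_i,y_i))_i$, and so is the implicit Lagrangian [17]. Another example is the gap function

$$\Psi_{\rm gap}(x,y)=x^Ty\ \text{ if }x,y\ge0,\qquad \Psi_{\rm gap}(x,y)=\infty\ \text{ otherwise}. \tag{6}$$

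The class is invariant under positive scalings of the variables, permutations of the pairs, and exchanges $x_i\leftrightarrow y_i$. It therefore includes every preprocessing of $M$ by diagonal scaling and principal pivoting.

The next estimate is known in a sharper form [6, 20]. We include the short proof.

**Property 2.1** *Let $p\ge2$, $\alpha>0$ and $\phi\in\{\phi_p,\phi_1,\phi_3,\phi_4\}$. Then*

$$|\phi(a,b)|\ge\tfrac12|\min(a,b)|\ \text{ for all }(a,b),\qquad |\phi(a,b)|\le2|\min(a,b)|\ \text{ if }ab\le0. \tag{7}$$

**Proof.** Let $a\ge b$. If $b\ge0$, then $\phi_p(a,b)\le\phi_p(b,b)\le-b/2$, because $\phi_p(\cdot,b)$ is nonincreasing. If $b<0$, then $\phi_p(a,b)\ge|a|-a-b\ge|b|$. If $a\ge0\ge b$, the triangle inequality gives $0\le\phi_p(a,b)\le2|b|$. Each function in (4) has the same absolute value as $\phi_p$ when $ab\le0$, and an absolute value at least as large otherwise. $\square$

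We say that a path *alternates $N$ times* if some affine function is alternately positive and negative at $N+1$ successive points of the path. A polygonal path with this property has at least $N$ segments. A path made of polynomial arcs of degree at most $d$ has at least $N/d$ arcs.

Fix an integer $n\ge2$ and put

$$\rho=2^n,\qquad \sigma=18n^2\rho,\qquad U=2^n\sigma,\qquad K=2^{3n+11},\qquad H=K^7.$$

Since $n^3\le4\cdot2^n$, we have

$$K\ge24nU. \tag{8}$$

Let $L$ be Murty's $n\times n$ matrix, with entries $1$ on the diagonal, $2$ below it and $0$ above it. Then

$$x^TLx=(e^Tx)^2. \tag{9}$$

Define $\theta\in\mathbb R^n$ by $\theta_i=2^{n-i}\sigma$. The following lemma says that $L$ folds the interval $[0,U]$ into $2^n$ pieces, and does so stably.

**Lemma 2.1** *Let $0\le u\le U$, and let $x\in\mathbb R^n$ satisfy $\|\min(x,\,Lx-ue+\theta)\|\le3n\rho$. Then $\|x\|\le U$ and*

$$\big|\,u-2e^Tx-\operatorname{dist}(u,2\sigma\mathbb Z)\,\big|\le\sigma/3.$$

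**Proof.** Put $y=Lx-ue+\theta$, $w_0=u$ and $w_i=w_{i-1}-2x_i$. Then $x_i-y_i=w_{i-1}-\theta_i$, so (5) gives

$$w_i=f_i(w_{i-1})-2\min(x_i,y_i),\qquad f_i(t):=\min(t,\,2\theta_i-t).$$

The map $f_i$ is $1$-Lipschitz, sends $[0,2\theta_i]$ onto $[0,\theta_i]$, and preserves the distance to $2\sigma\mathbb Z$. Hence $w_i$ is within $2n\cdot3n\rho=\sigma/3$ of the point $f_i\circ\dots\circ f_1(u)\in[0,\theta_i]$. For $i=n$ this point equals $\operatorname{dist}(u,2\sigma\mathbb Z)$, and $w_n=u-2e^Tx$. Finally, $|x_i|=|w_{i-1}-w_i|/2\le U$. $\square$

Once a starting point $x^0$ is fixed, $\Delta$ denotes the value of a quantity at $x$ minus its value at $x^0$.

**Definition 2.2** Let $\tau=\|r(x^0)\|>0$. The pair $(q,x^0)$ is a *trap of size $\tau$* for $M$ if every path starting at $x^0$ with the following two properties alternates $2^{n-1}$ times.

(a) It ends at a point where $\|r\|\le\tau/(8K)$.

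(b) At each of its points with $\|(\Delta x,\Delta y)\|\le H\tau$, we have $\|r\|\le2^n\tau$.

Multiplying $q$ and $x^0$ by $c>0$ turns a trap of size $\tau$ into a trap of size $c\tau$. It is thus enough to construct traps of size one.

**Lemma 2.2** *Suppose that $\|r(x^0)\|=1$. Let $u$ be an affine function of $x$ with $u(x^0)=U/2$, let $x^2$ denote a block of $n$ coordinates of $x$, and put*

$$\Omega=\{x:\ \|r(x)\|\le\rho,\ \ 0\le u(x)\le U,\ \ \|(\Delta x,\Delta y)\|\le H\}.$$

*Then $(q,x^0)$ is a trap if every $x\in\Omega$ satisfies*

(i) $\|\min(x^2,\,Lx^2-u(x)e+\theta)\|\le3n\rho$,

(ii) $\|(\Delta x,\Delta y)\|<H$,

(iii) $\|r(x)\|>1/(8K)$.

**Proof.** Take a path as in Definition 2.2. Consider its longest initial portion on which $0\le u\le U$ and $\|(\Delta x,\Delta y)\|\le H$. This portion lies in $\Omega$. By (iii) it is not the whole path, and by (ii) it ends at a point where $u=0$ or $u=U$.

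Along this portion, $u$ therefore takes $2^{n-1}+1$ consecutive multiples of $\sigma$ in succession. At the corresponding points, $\operatorname{dist}(u,2\sigma\mathbb Z)$ is alternately $0$ and $\sigma$. By (i) and Lemma 2.1, the affine function $u-2e^Tx^2-\sigma/2$ alternates in sign there. $\square$

## 3 Arbitrary merit functions and a P-matrix

Let $m=2n+2$. Write $x=(x^1,s_1,x^2,s_2)$ and $y=(y^1,t_1,y^2,t_2)$, where $x^k,y^k\in\mathbb R^n$ and $s_k,t_k\in\mathbb R$. Define

$$M_P=\begin{pmatrix}L+ee^T&-e&0&Ke\\-e^T&1&0&-K\\0&-Ke&L+ee^T&-e\\0&K&-e^T&1\end{pmatrix}.$$

The relation $y=M_Px+q$ is equivalent to

$$y^k=Lx^k-t_ke+c^k,\qquad k=1,2, \tag{10}$$

$$t_1=s_1-Ks_2-e^Tx^1+c_1, \tag{11}$$

$$t_2=s_2+Ks_1-e^Tx^2+c_2, \tag{12}$$

where $c=(c^1,c_1,c^2,c_2)$ is obtained from $q$ by an invertible linear map. We call $(x^k,s_k)$ the $k$-th *group* of variables.

The pairs $(s_1,t_1)$ and $(s_2,t_2)$ form a switch. When $t_1=s_2=0$, a change in $x^1$ is amplified by $K$ and drives the second block. When $t_2=s_1=0$, the roles of the blocks are reversed.

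**Lemma 3.1** *$M_P$ is a $P$-matrix.*

**Proof.** By [7, Theorem 3.3.4], it suffices to show that $x=0$ whenever $y=M_Px$ and $x_iy_i\le0$ for all $i$. Here (10)–(12) hold with $c=0$. By (9) and (10),

$$(e^Tx^k)^2-t_k\,e^Tx^k=(x^k)^Ty^k\le0.$$

Hence $e^Tx^k=\beta_kt_k$ for some $\beta_k\in[0,1]$. Multiplying (11) by $s_1$ and (12) by $s_2$ and adding, we get

$$s_1^2+s_2^2=(1+\beta_1)s_1t_1+(1+\beta_2)s_2t_2\le0.$$

Thus $s_1=s_2=0$, and then $t_1=t_2=0$. Now $y^k=Lx^k$. If $x^k\ne0$, its first nonzero entry would give $x^k_iy^k_i=(x^k_i)^2>0$. So $x=0$. $\square$

The key fact is that an error in any single coordinate, at any position in the plane, can be extended to a trap. We allow small prescribed errors in the other coordinates, since Corollary 3.1 needs them.

**Proposition 3.1** *Let $j\in\{1,\dots,m\}$, and let $(a,b)\in\mathbb R^2$ satisfy $\tau:=|\min(a,b)|>0$. For $i\ne j$, let $v_i:\mathbb R\to\mathbb R$ satisfy $|v_i(z)|\le\tau$ and $|zv_i(z)|\le\tau^2$ for all $z$. Then $M_P$ has a trap $(q,x^0)$ of size $\tau$ with*

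$$(x^0_j,y^0_j)=(a,b),\qquad \min(x^0_i,y^0_i)=v_i(x^0_i-y^0_i)\quad(i\ne j).$$

*If all $v_i$ vanish, then $x^0_i$ and $y^0_i$ are integer multiples of $\tau$ in $[0,2H\tau]$ for $i\ne j$.*

**Proof.** We may assume that $\tau=1$, and we put $v=\min(a,b)=\pm1$. Exchanging the two groups changes only the sign of $K$ in (11) and (12), and this sign plays no role below. So we may assume that $j$ belongs to the first group.

*The starting point.* For $i\ne j$, the pair $(x_i^0,y_i^0)$ is determined by the difference $z=x_i^0-y_i^0$ and the requirement that its minimum be $v_i(z)$. We choose the differences as follows.

- Take $z=-2H$ for all pairs of the block $(x^1,y^1)$ other than the $j$-th, and for $(s_2,t_2)$.
- Take $z=2H$ for $(s_1,t_1)$, unless this is the $j$-th pair.
- For the pairs of $(x^2,y^2)$, take successively $z=U/2-2\sum_{l<i}x^2_l-\theta_i$, $i=1,\dots,n$.

Put $q=y^0-M_Px^0$ and $u=U/2+\Delta t_2$. The last choice gives $y^2=Lx^2-(U/2)e+\theta$ at $x^0$. By (10),

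$$y^2=Lx^2-ue+\theta\qquad\text{for all }x.$$

So condition (i) of Lemma 2.2 holds. The last assertion of the proposition follows from the construction and the proof of Lemma 2.1.

*Estimates on $\Omega$.* Let $x\in\Omega$ and put $\eta=\|r(x)\|+1/H$. Lemma 2.1, applied at $x$ and at $x^0$, gives

$$\|\Delta x^2\|\le2U. \tag{13}$$

Consider a pair that started with $z=\pm2H$. Its larger entry is still at least $H-1>\rho$, so its other entry equals its residual. That entry was at most $1/H$ in absolute value at $x^0$. Hence each of the following changes by at most $\eta$: the variable $s_2$, the entries of $x^1$ other than $x_j$, and, if $j$ lies in the block $x^1$, the variable $t_1$.

Suppose that $j$ lies in the block $x^1$. By (10), the difference $x_j-y_j=t_1-2\sum_{l<j}x^1_l-c^1_j$ changes by at most $(2n-1)\eta$. Then (5) gives $|\Delta x_j+v|\le2n\eta$, and (11) gives $|\Delta s_1+v|\le(K+3n)\eta$.

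Suppose instead that $(s_1,t_1)$ is the $j$-th pair. By (11), the difference $s_1-t_1$ changes by at most $(K+n)\eta$. Then (5) gives $|\Delta s_1+v|\le(K+n+1)\eta$.

In both cases,

$$|\Delta s_1+v|\le2K\eta. \tag{14}$$

Since $\eta\le2\rho$, these estimates give $\|\Delta x\|\le K^2$. Hence $\|\Delta y\|\le mK^3<H$, which is (ii).

Finally, suppose that $\|r(x)\|\le1/(8K)$. Then $2K\eta\le1/2$, and (14) gives $|\Delta s_1|\ge1/2$. On the other hand, (12), (13) and (8) give

$$K|\Delta s_1|\le|\Delta t_2|+|\Delta s_2|+|e^T\Delta x^2|\le U/2+1+2nU<K/2.$$

This contradiction proves (iii), and Lemma 2.2 applies. $\square$

It remains to find the coordinate and the position that a given merit function controls least. We use a point selection argument of Ekeland's type. Let $[j,a,b]$ denote the point of $\mathbb R^m\times\mathbb R^m$ whose $j$-th pair is $(a,b)$ and whose other pairs are $(0,0)$.

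**Lemma 3.2** *Let $\Psi$ be admissible and let $D\ge1$. There exist $\gamma>0$, an index $j$ and a pair $(a,b)$ with $\tau:=|\min(a,b)|>0$ and $\Psi([j,a,b])\le\gamma$ such that*

$$\Psi(x,y)\le\gamma,\quad\|(x,y)-[j,a,b]\|\le D\tau\quad\Longrightarrow\quad\|\min(x,y)\|\le2\tau. \tag{15}$$

**Proof.** By lower semicontinuity, compactness and Definition 2.1(a), there is $\gamma>0$ such that

$$\Psi(x,y)\le\gamma,\quad\|(x,y)\|\le2\quad\Longrightarrow\quad\|\min(x,y)\|\le1/(2D). \tag{16}$$

By Definition 2.1(b) and (c), there is a point $P_0=[j_0,a_0,b_0]$ with $\|P_0\|\le1$, $\Psi(P_0)\le\gamma$ and residual norm $\tau_0>0$.

Suppose that $P_k$, with residual norm $\tau_k$, has been constructed and violates (15). Take a point that witnesses the violation, keep a pair with the largest residual, and replace the other pairs by $(0,0)$. This gives a point $P_{k+1}=[j_{k+1},a_{k+1},b_{k+1}]$ with

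$$\Psi(P_{k+1})\le\gamma,\qquad \tau_{k+1}>2\tau_k,\qquad \|P_{k+1}\|\le\|P_k\|+D\tau_k.$$

We claim that $\tau_k\le1/(2D)$ for all $k$. This holds for $k=0$ by (16). If it holds for $k$, then

$$\|P_{k+1}\|\le1+D(\tau_0+\dots+\tau_k)\le1+2D\tau_k\le2,$$

and (16) gives the claim for $k+1$. Since $\tau_k$ more than doubles at each step, the construction stops at a point satisfying (15). $\square$

**Theorem 3.1** *For every admissible merit function $\Psi$ on $\mathbb R^m\times\mathbb R^m$, where $m=2n+2$, there exist $q$ and $x^0$ with $0<\Psi(x^0,y^0)<\infty$ and the following property. Every path from $x^0$ to the solution of LCP$(M_P,q)$ that stays in the level set*

$$\{x:\ \Psi(x,M_Px+q)\le\Psi(x^0,M_Px^0+q)\}$$

*alternates $2^{n-1}$ times. In particular, every method that descends on $\Psi$ needs at least $2^{n-1}$ iterations. The same is true if the goal is only to reduce $\|r\|$ by the factor $8K$.*

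**Proof.** Apply Lemma 3.2 with $D=3H$. Then apply Proposition 3.1 to the resulting $j$ and $(a,b)$, with all $v_i=0$. This gives a trap $(q,x^0)$ of size $\tau$.

The point $(x^0,y^0)$ is obtained from $[j,a,b]$ by replacing pairs by complementary pairs. Hence $0<\Psi(x^0,y^0)\le\gamma$. Moreover, $\|(x^0,y^0)-[j,a,b]\|\le2H\tau$.

Let $x$ be a point of the level set with $\|(\Delta x,\Delta y)\|\le H\tau$. Then $(x,y)$ is within $3H\tau$ of $[j,a,b]$, and (15) gives $\|r(x)\|\le2\tau$. Every path in the level set therefore satisfies condition (b) of Definition 2.2, and the conclusion follows. $\square$

The entries of $M_P$ have $O(n)$ bits. Apart from the pair $(a,b)$, the entries of $x^0$ and $y^0$ are $\tau$ times integers with $O(n)$ bits. For a completely arbitrary $\Psi$ we do not bound the size of $(a,b)$, so Theorem 3.1 is a bound in terms of the dimension.

Interior point methods start from a centered point, which the starting point in Theorem 3.1 is not. The next result covers them. The weights $\omega_i$ represent an arbitrary diagonal scaling: the central path and the gap of a scaled problem are a weighted central path and a weighted gap of the original one.

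**Corollary 3.1** *For every $\omega\in\mathbb R^m$ with $\omega>0$, there exist $q$ and a strictly feasible point $x^0$ of LCP$(M_P,q)$ with $x^0_iy^0_i=\omega_i$ for all $i$, such that the following holds. Every path from $x^0$ to the solution along which*

$$x\ge0,\qquad y\ge0,\qquad \sum_i x_iy_i/\omega_i\le4^n$$

*alternates $2^{n-1}$ times.*

**Proof.** Choose $j$ with $\omega_j$ largest, and put $a=b=\tau=\sqrt{\omega_j}$. Let $v_i(z)$ be the positive root of $v(v+|z|)=\omega_i$. Then $v_i(z)\le\tau$ and $|z|v_i(z)\le\tau^2$. Proposition 3.1 gives a trap with $x^0,y^0>0$ and $x_i^0y_i^0=\omega_i$. Along the path, $0\le\min(x_i,y_i)\le\sqrt{x_iy_i}\le2^n\tau$, so condition (b) of Definition 2.2 holds. $\square$

The weighted gap at $x^0$ equals $2n+2$. The corollary thus allows the gap to grow exponentially, and it imposes no centrality condition along the path.

## 4 Fischer-Burmeister-type functions and a positive definite matrix

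The penalized functions (4) were introduced for monotone problems, and Theorem 3.1 does not extend to these (see Proposition 4.2). However, all functions satisfying (7) tolerate a fixed amount of infeasibility arbitrarily far out along each axis. This is enough to build traps for a positive definite matrix.

Let $m=4n$. Write $x=(x^1,\bar x^1,x^2,\bar x^2)$ and $y=(y^1,\bar y^1,y^2,\bar y^2)$, with blocks in $\mathbb R^n$. The $k$-th group is now $(x^k,\bar x^k)$. Put

$$d^k=x^k-\bar x^k,\qquad \xi_k=e^Td^k,\qquad \zeta_k=e^T(x^k+\bar x^k),$$

$$g_1=K\xi_2-\frac{\zeta_2}{K},\qquad h_1=\frac{\xi_2}{K},\qquad g_2=-K\xi_1-\frac{\zeta_1}{K},\qquad h_2=\frac{\xi_1}{K}.$$

We define $M_+$ by requiring that $y=M_+x+q$ read

$$y^k=Ld^k+(h_k+g_k)e+\frac{x^k}{H}+q^k,\qquad \bar y^k=-Ld^k+(h_k-g_k)e+\frac{\bar x^k}{H}+\bar q^k \tag{17}$$

for $k=1,2$. A direct computation gives $\sum_k(g_k\xi_k+h_k\zeta_k)=0$. Hence, by (9),

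$$x^TM_+x=\xi_1^2+\xi_2^2+x^Tx/H.$$

So $M_+$ is positive definite, though not symmetric. Its entries are rational numbers with $O(n)$ bits and have absolute value at most $2K$.

**Proposition 4.1** *Let $j\in\{1,\dots,4n\}$ and $\tau>0$, and let $(a,b)$ be either $(-\tau,2H\tau)$ or $(2H\tau,-\tau)$. Then $M_+$ has a trap $(q,x^0)$ of size $\tau$ in which $(x_j^0,y_j^0)=(a,b)$ and all other pairs are complementary. The entries of $q/\tau$ and $x^0/\tau$ are rational numbers with $O(n)$ bits.*

**Proof.** Let $\tau=1$. Exchanging the groups changes only the signs of the terms $K\xi_k$ in $g_1$ and $g_2$, and these signs play no role below. So we may assume that $x_j$ is $x^1_l$ or $\bar x^1_l$ for some $l$. We call the other of these two coordinates the *twin* of $j$.

*The starting point.* Give the $j$-th pair the value $(a,b)$. If $(a,b)=(2H,-1)$, give the twin pair the value $(2H,0)$. Give the value $(0,2H)$ to all remaining pairs of the first group and to all pairs of $(\bar x^2,\bar y^2)$. Let $(x^2,y^2)$ be the complementary solution of $y^2=Lx^2-(U/2)e+\theta$, which is integral and is found by forward substitution. Put

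$$q=y^0-M_+x^0,\qquad u=U/2-\Delta(g_2+h_2).$$

*The second group.* Let $x\in\Omega$. An entry that started at $2H$ is still at least $H>\rho$. The other entry of its pair is therefore the residual of that pair. In particular, $\|\bar x^2\|\le\rho$. By (17),

$$y^2=Lx^2-ue+\theta-L\bar x^2+\Delta x^2/H.$$

The last two terms have total norm at most $2n\rho$, so condition (i) of Lemma 2.2 holds. Lemma 2.1 and (8) now give

$$\|\Delta x^2\|\le2U,\qquad |\Delta\xi_2|,\ |\Delta\zeta_2|\le3nU\le K/8. \tag{18}$$

Since $|\Delta u|\le U/2$, we also have

$$|\Delta(g_2+h_2)|\le U/2. \tag{19}$$

We verify (ii) and (iii) separately for the two values of $(a,b)$.

*Case $(a,b)=(-1,2H)$.* Every entry of $x^1$ and $\bar x^1$ has absolute value at most $\|r(x)\|\le\rho$. Hence $\|\Delta x\|\le2U$ and $\|\Delta y\|\le16nKU<H$, which is (ii).

Suppose that $\|r(x)\|\le1/(8K)$. At $x^0$ we have $|\xi_1|=|\zeta_1|=1$, while now $|\xi_1|,|\zeta_1|\le1/2$. Thus

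$$|\Delta(g_2+h_2)|\ge(K-1)|\Delta\xi_1|-|\Delta\zeta_1|/K\ge(K-1)/2-1.$$

This contradicts (19), so (iii) holds.

*Case $(a,b)=(2H,-1)$.* Here $|y^1_l|,|\bar y^1_l|\le\|r(x)\|\le\rho$, and $|x^1_i|,|\bar x^1_i|\le\rho$ for $i\ne l$. By (17),

$$\Delta y^1_l=\Delta d^1_l+2\sum_{i<l}\Delta d^1_i+\Delta(g_1+h_1)+\Delta x^1_l/H.$$

By (18), $|\Delta(g_1+h_1)|\le K^2/4$. It follows that $|\Delta d^1_l|\le K^2/2$ and $|\Delta\xi_1|\le K^2$. Then (19) gives

$$|\Delta\zeta_1|\le K\big((K+1)K^2+U/2\big)\le2K^4.$$

The bounds on $\Delta d^1_l$ and $\Delta\zeta_1$ control both $\Delta x^1_l$ and $\Delta\bar x^1_l$. We obtain $\|\Delta x\|\le2K^4$ and $\|\Delta y\|\le16nK^5<H$, which is (ii).

Adding the $l$-th rows of the two equations (17) for $k=1$, and using (18), we find

$$|\Delta(y^1_l+\bar y^1_l)|=\Big|\frac{2\Delta\xi_2}{K}+\frac{\Delta(x^1_l+\bar x^1_l)}{H}\Big|\le\frac14+\frac4{K^3}<\frac12.$$

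At $x^0$ we have $y^1_l+\bar y^1_l=-1$. Hence $y^1_l+\bar y^1_l<-1/2$ at $x$, so $\|r(x)\|>1/4$. This proves (iii), and Lemma 2.2 applies. $\square$

**Theorem 4.1** *Let $\chi_1,\dots,\chi_{4n}$ be NCP-functions satisfying (7). For instance, each $\chi_i$ may be any of $\phi_p,\phi_1,\phi_3,\phi_4$, with its own $p\ge2$ and $\alpha>0$. Let $\lambda_i,\mu_i>0$ be arbitrary, and put*

$$\Psi(x,y)=\frac12\sum_{i=1}^{4n}\chi_i(\lambda_ix_i,\mu_iy_i)^2,\qquad \tau=\frac1{\min_i\min(\lambda_i,\mu_i)}.$$

*There exist $q$ and $x^0$, each equal to $\tau$ times a rational vector with entries of $O(n)$ bits, with the following property. Every path from $x^0$ to the solution of LCP$(M_+,q)$ along which*

$$\Psi(x,y)\le4^{n-2}\,\Psi(x^0,y^0)$$

*alternates $2^{n-1}$ times. The same is true of every such path that ends at a point with $\|r\|\le\|r(x^0)\|/(8K)$.*

**Proof.** Choose $j$ such that $\lambda_j=1/\tau$ or $\mu_j=1/\tau$. Apply Proposition 4.1 with $(a,b)=(-\tau,2H\tau)$ in the first case and $(a,b)=(2H\tau,-\tau)$ in the second. Then $\min(\lambda_ja,\mu_jb)=-1$, and the second inequality in (7) gives $\Psi(x^0,y^0)\le2$.

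Along the path we therefore have $|\chi_i(\lambda_ix_i,\mu_iy_i)|\le2^{n-1}$ for every $i$. By the first inequality in (7),

$$|\min(x_i,y_i)|\le\tau\,|\min(\lambda_ix_i,\mu_iy_i)|\le2^n\tau.$$

So condition (b) of Definition 2.2 holds, and the conclusion follows. $\square$

**Remark 4.1** If no scaling is used, one can start at the origin. Take

$$M=\begin{pmatrix}K^{-2}&0\\-K^{-1}e&L\end{pmatrix},\qquad q=\begin{pmatrix}-1\\ \theta\end{pmatrix},$$

with first variable $x_0$. This is a $P$-matrix, and it is positive semidefinite by (9). Let $\Psi$ be as in Theorem 4.1 with $\lambda_i=\mu_i=1$. Its value at the origin is at most $2$, so $\|r\|\le2^n$ on the level set enlarged by the factor $4^{n-2}$. The quantity $u=x_0/K$ equals $0$ at the origin and $K>U$ at the solution. By Lemma 2.1, every path between these two points in that level set alternates $2^n$ times.

The last proposition shows that the exponential order is the correct one for the natural residual. It also shows that the growth condition in Theorem 4.1 cannot be replaced by admissibility.

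**Proposition 4.2**

(a) *If $M$ is a $P$-matrix of order $m$, then every $x^0$ is joined to the solution by a polygonal path with at most $2^m$ segments along which each $|r_i|$ is nonincreasing.*

(b) *If $M$ is positive semidefinite and (1) has a solution, then the segment from any feasible $x^0$ to that solution lies in the initial level set of the admissible function (6).*

**Proof.** (a) We have $r(x)=v$ if and only if $x-v$ solves LCP$(M,q+Mv-v)$. Hence $r$ is a bijection. It is affine on each of $2^m$ polyhedra that cover $\mathbb R^m$. The image of each polyhedron is closed and convex, so it meets the segment $[0,r(x^0)]$ in an interval. The preimage of this segment is the required path.

(b) The feasible set is convex, and $x^T(Mx+q)$ is a convex function. $\square$

## 5 Final Remarks

Bounded level sets and the absence of spurious stationary points guarantee that descent converges, but they leave room for level sets that wind exponentially often. For $P$-matrices, Theorem 3.1 shows that this happens for every admissible merit function, even one tailored to the matrix. For monotone problems, Theorem 4.1 shows that it happens for the generalized Fischer-Burmeister family with $p\ge2$, whatever exponents, penalties and scalings are fixed in advance.

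Three limits of these results should be stated. First, they concern paths inside a level set. A backtracking line search tests only the endpoint of a step and may jump over a ridge, and such jumps are not covered. Second, the starting point is chosen adversarially, except in Remark 4.1. Third, the merit function is fixed before $q$ is given. Some restriction of this kind is necessary, since the squared distance to the solution is convex. In particular, we prove no lower bound for general algorithms for the $P$-matrix LCP.

A polynomial method built on NCP-functions for this class would thus have to leave its level sets, adapt its merit function to $q$ or to the iterates, or rely on a special starting point. We do not know whether one of these devices suffices. We also do not know whether Theorem 4.1, with arbitrary scalings, holds for a symmetric matrix.
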